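\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\M}{\mathcal M}
\newcommand{\reg}{\mathcal R}
\newcommand{\pen}{\mathcal Q}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Lo}{\mathbf L}
\newcommand{\Eo}{\mathbf E}
\newcommand{\Do}{\mathbf D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

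\title{When Does Augmented NETT Need Retraining?\\
A Sharp Threshold for Changes of the Sampling Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented NETT (aNETT) regularization has been observed to tolerate a change of the sampling pattern without retraining. We ask when this is possible in principle. Given finitely many linear patterns, each of which determines the signals in a set $\M$, we seek one regularizer whose minimizing solutions are, for every pattern, unique, continuous in the data and exact on $\M$. Let $\M$ be a polyhedron of dimension at most $d$, such as the image of a $d$-dimensional box under a ReLU decoder. We prove that such an aNETT regularizer exists if every pattern has $d+2$ measurements that are independent of all other patterns. It consists of ReLU networks and has Lipschitz reconstruction maps. The number $d+2$ is optimal for every $d$. Two patterns of equal rank that differ in $b$ measurements admit a common regularizer for all such $\M$ if and only if $b=0$ or $b\ge d+2$. In the range between, a degree argument rules out every regularizer on a suitable $\M$. Thus a small change of the pattern can force retraining, whereas a large one cannot.
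\end{abstract}

\section{Introduction}\label{sec:intro}

In tomography and magnetic resonance imaging, one class of signals is often observed through several sampling patterns. This leads to a family of inverse problems
\begin{equation}\label{eq:ip}
 y^\delta=\Ko_j x+\eta^\delta ,\qquad j=1,\dots,J,
\end{equation}
with linear operators $\Ko_j\colon\X\to\Y_j$, noise $\eta^\delta$, and an unknown $x$ in a signal set $\M\subseteq\X$. Only one pattern is used in each acquisition. Reconstruction networks trained for one pattern may perform poorly for another, which has motivated model adaptation \cite{gilton} and training on families of operators \cite{gossard}. Learned regularizers \cite{nett,lunz,anett} promise to avoid this difficulty, because the operator enters the reconstruction only through the data term.

The aNETT method of Obmann, Nguyen, Schwab and Haltmeier \cite{anett}, with the squared norm as similarity measure, minimizes $\norm{\Ko_jx-y^\delta}^2+\alpha\reg(x)$, where
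\begin{equation}\label{eq:anett}
 \reg(x)=\pen(\Eo(x))+\frac c2\,\norm{x-\Do(\Eo(x))}^2 .
\end{equation}
Here $\Eo$ is an encoder, $\Do$ a decoder, $\pen$ a coercive penalty and $c>0$. The analysis in \cite{anett} concerns one fixed operator. It shows that $\reg$ is coercive and that, for vanishing noise and suitable $\alpha$, the minimizers converge to the $\reg$-minimizing solution of $\Ko_jx=y$ whenever that solution is unique. In an experiment, networks trained with $40$ projection angles are then used successfully with $160$ angles. This property is called universality in \cite{anett}.

\subsection{Universal regularizers}

We ask whether a regularizer can have this property while keeping the reconstruction well-posed in the sense of Hadamard.

\begin{definition}[Universality]\label{def:univ}
A functional $\reg\colon\X\to[0,\infty]$ is \emph{well-posed} for $\Ko_j$ if, for every $y\in\Y_j$, it has exactly one minimizer $\Psi_j(y)$ on $\{x:\Ko_jx=y\}$, and $\Psi_j$ is continuous. It is \emph{universal} for $\Ko_1,\dots,\Ko_J$ on $\M$ if, for every $j$, it is well-posed for $\Ko_j$ and $\Psi_j(\Ko_jx)=x$ for all $x\in\M$.
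\end{definition}

Suppose that each pattern stably determines the signals in $\M$. Then any two of the three demands (exactness, well-posedness, no retraining) are easy to meet. The squared norm is well-posed for all patterns, but in general not exact. The functional $\dist(\cdot,\M)^2$, which the second term in \eqref{eq:anett} imitates, is exact for all patterns, but its minimizing solutions can jump already when $\M$ consists of two points. A regularizer designed for one pattern can be exact and well-posed (Example~\ref{ex:nested}). The question is whether all three demands can be met together.

The answer is governed by the number of \emph{private measurements} of the $j$-th pattern,
\begin{equation}\label{eq:b}
 b_j\coloneqq\dim\bigcap_{i\ne j}\ker\Ko_i-\dim\bigcap_{i}\ker\Ko_i .
\end{equation}
This is the rank lost when $\Ko_j$ is removed from the stacked operator $(\Ko_1,\dots,\Ko_J)$. For two patterns of equal rank we have $b_1=b_2$.

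\subsection{Main contributions}

We prove an existence theorem, a matching obstruction, and a complement for infinite families of patterns.

\begin{itemize}[itemsep=0.3em]
\item Let $\M$ be a polyhedron of dimension at most $d$ on which every $\Ko_j$ is injective. If $b_j\ge d+2$ for all $j$, then a universal aNETT regularizer exists (Theorem~\ref{thm:main}). It is obtained from any given Lipschitz autoencoder by appending one latent channel, computed by a ReLU network. The number of patterns and their overlaps are otherwise arbitrary, and no randomness or general position is assumed. For smooth manifolds we obtain a Lipschitz channel under the condition $b_j\ge2d+2$.

\item For any two patterns with $b_1=b_2=b\ge1$ there is a union of three $(b-1)$-spheres that is determined by either pattern and admits no universal regularizer of any form, not even approximately (Theorem~\ref{thm:obstruction}). This gives the exact threshold for pairs of equal rank (Corollary~\ref{cor:threshold}).

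\item A continuous coercive regularizer that is well-posed for \emph{all} patterns of one fixed rank must be strictly quasiconvex (Theorem~\ref{thm:all}). This explains the restriction to finite families.
\end{itemize}

To our knowledge the question has not been posed before. The closest results treat one operator at a time, or only one of exactness and well-posedness. For one operator, null space networks give data-consistent Lipschitz reconstructions \cite{null}, and the signal sets that allow Lipschitz recovery are characterized in \cite{jiang}. Uniqueness for all data is characterized in \cite{everink} for a given operator and a given convex piecewise linear regularizer. In \cite{traonmilin}, convex regularizers are optimized so as to recover a model set for as many operators as possible. Dimension counts for several operators appear in \cite{tachella}, where the goal is to identify $\M$ itself. Ideas taken from other fields are credited where we use them.

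\subsection{Outline}

Section~\ref{sec:analysis} contains the results and their proofs. We first construct paths along which the measured signal set can be moved off itself, then turn these paths into a regularizer, and finally prove the obstructions. Section~\ref{sec:application} specializes the results to subsampling and discusses their limitations. Section~\ref{sec:conclusion} gives a summary and open questions.

\section{Mathematical analysis}\label{sec:analysis}

We work in finite dimensions, as in \cite[Section 3]{anett}. The Euclidean norm is denoted by $\norm{\cdot}$.

\subsection{Assumptions and auxiliary results}\label{sec:aux}

\begin{cond}[Patterns and signals]\label{cond:a}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,topsep=0em,itemsep=0em]
\item\label{a1} $\X=\R^N$, $J\ge2$, and each $\Ko_j\colon\X\to\Y_j$ is linear and onto.
\item\label{a2} $\M\subseteq\X$ is nonempty and compact, and there is $C>0$ with $\norm{x-x'}\le C\norm{\Ko_j(x-x')}$ for all $x,x'\in\M$ and all $j$.
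\end{enumerate}
\end{cond}

If $\reg$ is real-valued, continuous and coercive, then continuity of $\Psi_j$ follows from uniqueness. Indeed, let $y_n\to y$ and let $\Ko_j^+$ be the pseudoinverse. Then
\[
 \reg(\Psi_j(y_n))\le\reg\bigl(\Psi_j(y)+\Ko_j^+(y_n-y)\bigr)\to\reg(\Psi_j(y)),
\]
so $(\Psi_j(y_n))_n$ is bounded and its only accumulation point is $\Psi_j(y)$.

A \emph{polyhedron} is a finite union of compact simplices. A map is \emph{piecewise linear} (PL) if it is continuous and its domain is a finite union of closed convex polyhedral sets on each of which it is affine. Sums, compositions, maxima and minima of PL maps are PL. The PL maps on a whole Euclidean space are exactly those computed by ReLU networks \cite{arora}. We write $\abs{\cdot}$ for a maximum norm in a chosen basis, with the maximum taken over the factors on product spaces. From now on, $\dist$ refers to this norm. We use three standard facts.

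\begin{enumerate}[label=(P\arabic*),leftmargin=3em,itemsep=0.2em]
\item\label{p1} Let $g$ and $e\ge0$ be PL functions on a polyhedron, with $g\le0$ on $\{e=0\}$. Then $g\le Ce$ for some $C>0$. (Triangulate so that both are affine on each simplex, and check the vertices.) In particular, PL maps on polyhedra are Lipschitz, and for a polyhedron $\M$ assumption \ref{a2} just says that each $\Ko_j$ is injective on $\M$.

\item\label{p2} If $g$ and $\Gamma$ are PL, then $y\mapsto\inf_p\{g(p)+\Lambda\abs{y-\Gamma(p)}\}$ is PL whenever it is finite, being the minimum of finitely many value functions of linear programs. For $\Gamma(p)=p$ this is McShane's extension formula \cite{mcshane}. Hence Lipschitz maps extend from any subset to the whole space, and the extension can be taken PL if the map is PL.

\item\label{p3} Consider a linear or convex quadratic program with fixed matrices that is uniquely solvable whenever it is feasible. Its solution is a PL function of the right-hand sides of the constraints and, in the strictly convex case, jointly of these and the linear term. Indeed, by the optimality conditions its graph is a finite union of closed convex polyhedral sets; compare \cite{robinson}.
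\end{enumerate}

The following example is the null space construction of \cite{null}, written in the form \eqref{eq:anett}.

\begin{example}[One pattern and its refinements]\label{ex:nested}
By \ref{a2} and \ref{p2}, the map $\Ko_1x\mapsto x-\Ko_1^+\Ko_1x$, $x\in\M$, has a Lipschitz extension $\chi\colon\Y_1\to\ker\Ko_1$. In \eqref{eq:anett}, take $\Eo=\Ko_1$, $\Do=\Ko_1^++\chi$ and the $\ell^1$-penalty. If $\ker\Ko\subseteq\ker\Ko_1$, then $\Ko_1x$ is constant on $\{x:\Ko x=y\}$. The $\reg$-minimizing solution is therefore the orthogonal projection of $\Do(\Ko_1x)$ onto this affine space. Thus $\reg$ is universal for $\Ko_1$ and all its refinements. In particular, retraining for each pattern always succeeds.
\end{example}

We next introduce coordinates that isolate the private measurements. Let $Z_0=\bigcap_i\ker\Ko_i$ and let $U_j$ be a complement of $Z_0$ in $\bigcap_{i\ne j}\ker\Ko_i$. Then $\dim U_j=b_j$ and $\Ko_j$ is injective on $U_j$. Identify $\Ko_jU_j$ with $U_j$, choose a complement $\Y_j=A_j\oplus U_j$, and put $Z=\{x:\Ko_jx\in A_j\text{ for all }j\}$. For $x\in\X$, the $U_j$-components $u_j$ of $\Ko_jx$ are the unique vectors with $x-\sum_ju_j\in Z$. Hence
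\begin{equation}\label{eq:coord}
 \X=Z\oplus U_1\oplus\dots\oplus U_J,\qquad
 \Ko_j(z,u_1,\dots,u_J)=(\Lo_jz,u_j),
\end{equation}
with $\Lo_j\colon Z\to A_j$ linear and onto. The components of a point $x$ are always denoted by $z$ and $u_j$. We fix arbitrary bases of $A_j$ and $U_j$, and the following basis of $Z$.

\begin{lemma}[Minimal norm solutions]\label{lem:haar}
There are a basis of $Z$, PL right inverses $s_j$ of $\Lo_j$ and $\kappa_0>0$ such that
\[
 \abs{z}\ge\abs{s_j(\Lo_jz)}+\kappa_0\abs{z-s_j(\Lo_jz)}\qquad\text{for all $z\in Z$ and all $j$}.
\]
\end{lemma}

\begin{proof}
In a generic basis, any $\dim\ker\Lo_j$ of the coordinate functionals are linearly independent on $\ker\Lo_j$, for every $j$. This is Haar's condition, under which best approximations from $\ker\Lo_j$ in the maximum norm are unique \cite[Chapter 3]{cheney}. So $\Lo_jz=a$ has a unique solution $s_j(a)$ of minimal norm. The map $s_j$ is positively homogeneous, and PL by \ref{p3}. The inequality follows on the unit ball from \ref{p1}, and everywhere by homogeneity.
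\end{proof}

\subsection{Escape paths}

We want to move the measured set $\Ko_j\M$ away from itself by changing only private measurements. The moving copy may have to cross the original, for example if two components are linked. We allow a point to cross only points of smaller height, where one height function has to work for all patterns.

\begin{definition}[Escape system]\label{def:escape}
An \emph{escape system} consists of Lipschitz maps $\rho\colon\M\to\R$ and $\gamma_j\colon\M\times[0,1]\to U_j$ such that the following hold for all $j$, where $\Gamma_j(x,t)\coloneqq(\Lo_jz,\gamma_j(x,t))\in\Y_j$.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em,itemsep=0em]
\item\label{e1} $\gamma_j(x,0)=u_j$, and $\gamma_j(\cdot,1)$ is a constant $p_j$ that is not the $U_j$-component of any point of $\M$.
\item\label{e2} There is $\Lambda>0$ such that, for all $x,x'\in\M$ and $t\in[0,1]$,
\[
 \rho(x')\le\rho(x)-t+\Lambda\abs{\Ko_jx'-\Gamma_j(x,t)} .
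\]
\end{enumerate}
\end{definition}

The next lemma is the source of the number $d+2$. Pushing crossings into a lower skeleton is an idea from the Federer--Fleming deformation \cite{ff}, and the role of codimension two parallels the rearrangement of critical points in embedded Morse theory \cite{bp}. The additional difficulty here is that the deformation must preserve an arbitrary linear projection and must tend to the identity as $t\to0$. We achieve both by a quadratic program. The \emph{carrier} of a point in a simplicial complex is the smallest simplex containing it.

\begin{lemma}[Moving a polyhedron off itself]\label{lem:move}
Let $\Y=A\oplus U$ with $\dim U\ge d+2$, and let $r\ge0$. Let $S\subseteq A\times\{\abs u\le r\}$ be a subcomplex of dimension at most $d$ of a triangulated cube $P\subseteq\Y$ that contains the closed $(2r+1)$-neighborhood of $S$. Then there are $v\in U$ with $\abs v=2r+1$ and a PL map $\Gamma\colon S\times[0,1]\to\Y$ with the following properties.
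\begin{enumerate}[label=(\alph*),topsep=0.2em,itemsep=0em]
\item\label{m1} $\Gamma(y,t)-y\in U$, $\Gamma(y,0)=y$ and $\Gamma(y,1)=y+v$.
\item\label{m2} If $t>0$ and $\Gamma(y,t)\in S$, then the carrier of $\Gamma(y,t)$ has smaller dimension than the carrier of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the vertex set of $P$ and let $\lambda(\cdot)\colon P\to\R^W$ be the map of barycentric coordinates. Writing a vertex as $w=(a_w,u_w)$, define linear maps on $\R^W$ by
\[
 \Pi\eta=\sum_{w}\eta_w\,(1,a_w)\in\R\times A,\qquad
 \beta\eta=\sum_w\eta_wu_w\in U .
\]
For $G\subseteq W$, regard $\R^G$ as the space of vectors supported in $G$.

\emph{Step 1: Choice of $v$.} For disjoint $F,G\subseteq W$ with $\#F\le d+1$, let
\[
 H_{F,G}=\bigl\{\eta\in\R^{F\cup G}:\ \Pi\eta=0,\ \ \eta\perp(\R^G\cap\ker\Pi)\bigr\}.
\]
An element of $H_{F,G}$ that vanishes on $F$ is orthogonal to itself. Hence $\dim H_{F,G}\le d+1<\dim U$. We can therefore choose $v\in U$ with $\abs v=2r+1$ outside the finitely many spaces $\beta H_{F,G}$. Since $\lambda(\cdot)$ is Lipschitz, there is $C>0$ with $\abs{\lambda(y+tv)-\lambda(y)}\le Ct$ on $S\times[0,1]$.

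\emph{Step 2: Definition of $\Gamma$.} Let $n\ge2$. For $(y,t)\in S\times[0,1]$, abbreviate $\lambda=\lambda(y+tv)$ and $\theta=\dist(y+tv,S)$. Let $\mu\in\R^W$ solve
\begin{equation}\label{eq:qp}
\begin{aligned}
 &\text{minimize}&&\frac1{2n}\norm{\mu-\lambda}^2+\sum_w(Ct-\lambda_w)_+\,\mu_w\\
 &\text{subject to}&&\Pi\mu=\Pi\lambda,\qquad\min\{\lambda_w,\theta\}\le\mu_w\le n\lambda_w\quad(w\in W).
\end{aligned}
\end{equation}
The point $\lambda$ is feasible, so $\mu$ exists and is unique. It is PL in $(y,t)$ by \ref{p3}. Put $\Gamma(y,t)=\sum_w\mu_ww$. As $\mu\ge0$, $\sum_w\mu_w=1$ and $\supp\mu\subseteq\supp\lambda$, the vector $\mu$ consists of the barycentric coordinates of $\Gamma(y,t)$.

The constraint $\Pi\mu=\Pi\lambda$ preserves the $A$-component. For $t=0$ the linear term vanishes, so $\mu=\lambda$. For $t=1$ we have $\theta\ge1$, hence $\mu\ge\lambda$ and again $\mu=\lambda$. This proves \ref{m1}. If $y+tv\notin S$, then $\theta>0$ and $\supp\mu=\supp\lambda$, so $\Gamma(y,t)\notin S$. Finally, comparing $\mu$ with $\lambda$ in \eqref{eq:qp} and using $(Ct-\lambda_w)_+\lambda_w\le C^2t^2$ gives
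\begin{equation}\label{eq:disp}
 \norm{\mu-\lambda}\le C_1t\sqrt n,\qquad C_1=C\sqrt{2\,\#W}.
\end{equation}

\emph{Step 3: Property \ref{m2} holds for some $n$.} Suppose not. Then for each $n$ there are $y\in S$ and $t>0$ with $y+tv\in S$ such that the sets
\[
 \sigma=\supp\lambda(y),\qquad\tau=\supp\lambda,\qquad\nu=\supp\mu\subseteq\tau
\]
satisfy $\#\nu\ge\#\sigma$. Put
\[
 F=\sigma\cup(\tau\setminus\nu),\qquad
 G=\{w\in\nu\setminus\sigma:\mu_w<n\lambda_w\},\qquad
 \eta^n=\frac{\lambda-\lambda(y)}t .
\]
The sets $F$ and $G$ are disjoint, and
\[
 \#F\le\#\sigma+\#\tau-\#\nu\le\#\tau\le d+1 .
\]
Moreover $\abs{\eta^n}\le C$, $\Pi\eta^n=0$ and $\beta\eta^n=v$. Along a subsequence, $\sigma,\tau,\nu,G$ are constant and $\eta^n\to\eta$. We show that $\eta\in H_{F,G}$. Since $\beta\eta=v$, this contradicts Step 1.

For $w\notin\sigma$ we have $\lambda_w=t\eta^n_w\le Ct$. If $w\in\nu\setminus(\sigma\cup G)$, then $\mu_w=n\lambda_w$, so \eqref{eq:disp} gives $0\le(n-1)\eta^n_w\le C_1\sqrt n$ and thus $\eta_w=0$. As $\eta$ is supported in $\sigma\cup\tau$, it follows that $\eta\in\R^{F\cup G}$.

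Now let $q\in\R^G\cap\ker\Pi$. Because $\theta=0$, the inequality constraints indexed by $G$ are inactive. The derivative of the objective at $\mu$ in direction $q$ therefore vanishes:
\[
 \frac1n\langle\mu-\lambda,q\rangle+\sum_{w\in G}(Ct-t\eta_w^n)\,q_w=0 .
\]
Since $\sum_wq_w=0$, estimate \eqref{eq:disp} yields $\abs{\langle\eta^n,q\rangle}\le C_1\norm q/\sqrt n$. Hence $\eta\perp q$, and $\eta\in H_{F,G}$.
\end{proof}

\begin{proposition}[Existence of escape systems]\label{prop:escape}
Let Condition~\ref{cond:a} hold.
\begin{enumerate}[label=(\alph*),topsep=0.2em,itemsep=0em]
\item\label{c1} If $\M$ is a polyhedron of dimension at most $d$ and $b_j\ge d+2$ for all $j$, there is a PL escape system.
\item\label{c2} If $\M$ is a closed smooth $d$-dimensional submanifold and $b_j\ge2d+2$ for all $j$, there is an escape system.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r$ bound all $\abs{u_j}$ on $\M$.

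\ref{c1}: Choose cubes $P_j\subseteq\Y_j$ containing the closed $(2r+1)$-neighborhood of $\Ko_j\M$. There is a triangulation of $\M$ whose image under each $\Ko_j$ is a subcomplex of a triangulation of $P_j$. To obtain it, start with any triangulation of $\M$, and triangulate $P_j$ so that a subdivision of its image is a subcomplex. Pull these subdivisions back to $\M$, take a common subdivision, and extend its image to a subdivision of each $P_j$. These operations are standard \cite[Chapter I]{hudson}. Let $\M_k$ be the $k$-skeleton of this triangulation, with $\M_{-1}=\emptyset$.

Apply Lemma~\ref{lem:move} to $S=\Ko_j\M$ to obtain $v_j$ and $\Gamma$. For $t\le1/2$, put $\Gamma_j(x,t)=\Gamma(\Ko_jx,2t)$. For $t\ge1/2$, put
\begin{equation}\label{eq:clip}
 \gamma_j(x,t)=v_j+\operatorname{clip}_{(2-2t)r}(u_j),
\end{equation}
where $\operatorname{clip}_s$ truncates each coordinate to $[-s,s]$. On this second half $\abs{\gamma_j}\ge r+1$, so $\Gamma_j$ has distance at least $1$ from $\Ko_j\M$. The map $\gamma_j$ is PL and satisfies \ref{e1} with $p_j=v_j$.

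Let $T_k$ be the polyhedron of all $(x,t,x')\in\M_k\times[0,1]\times\M$ such that $\Gamma_j(x,t)=\Ko_jx'$ for some $j$. For such a triple, either $t=0$ and $x'=x$, or $t>0$ and $x'\in\M_{k-1}$. We construct PL functions $\rho_k$ on $\M$ with
\begin{equation}\label{eq:ind}
 \rho_k(x')-\rho_k(x)+t\le0\qquad\text{on }T_k .
\end{equation}
For $k=0$, take $\rho_0=0$. Given $\rho_{k-1}$, fact \ref{p1} provides $C_k$ with
\[
 \rho_{k-1}(x')-\rho_{k-1}(x)+t\le C_k\dist(x,\M_{k-1})\qquad\text{on }T_k .
\]
Then $\rho_k=\rho_{k-1}+C_k\dist(\cdot,\M_{k-1})$ satisfies \eqref{eq:ind}. For $t=0$ this is trivial, and for $t>0$ it follows from $x'\in\M_{k-1}$. Put $\rho=\rho_d$. One more application of \ref{p1}, on $\M\times[0,1]\times\M$ with $e=\abs{\Ko_jx'-\Gamma_j(x,t)}$, gives \ref{e2}.

\ref{c2}: By \ref{a2}, $\Ko_j\M$ is a closed smooth submanifold. The multiples of its secants, together with its tangent vectors, form a closed cone $\Sigma_j$. This cone is a union of smooth images of manifolds of dimensions $2d+1$ and $2d$, so its projection to $U_j$ is a null set. Choose $v_j\in U_j\setminus\Sigma_j$ with $\abs{v_j}=2r+1$. Put $\gamma_j(x,t)=u_j+2tv_j$ for $t\le1/2$, and continue by \eqref{eq:clip}. Then $\dist(\Gamma_j(x,t),\Ko_j\M)\ge t\min\{1,\dist(v_j,\Sigma_j)\}$, so \ref{e2} holds with $\rho=0$.
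\end{proof}

\subsection{Existence of universal regularizers}

When the $j$-th pattern is measured, the private components $u_i$, $i\ne j$, are free. For data outside $\Ko_j\M$ we move them along their escape paths. This lowers the height as seen by all other patterns, so that in a maximum over all patterns only the $j$-th term is active.

\begin{proposition}[A functional with sharp minimizers]\label{prop:h}
Let Condition~\ref{cond:a} hold and let an escape system be given. Then there are a Lipschitz function $h\colon\X\to\R$ and Lipschitz right inverses $\Psi_j$ of $\Ko_j$ such that $\Psi_j(\Ko_jx)=x$ on $\M$ and, for all $x\in\X$ and all $j$,
\begin{equation}\label{eq:sharp}
 h(x)\ge1+\abs x,\qquad
 h(x)\ge h(\Psi_j(\Ko_jx))+\abs{x-\Psi_j(\Ko_jx)} .
\end{equation}
If $\M$ is a polyhedron and the escape system is PL, then $h$ and all $\Psi_j$ are PL.
\end{proposition}

\begin{proof}
All operations below preserve Lipschitz continuity and, by \ref{p2}, the PL property. After translating $\X$ and the $\Y_j$ we may assume $p_j=0$ for all $j$. We write $y=(a,u)\in A_j\oplus U_j$.

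\emph{Step 1: Families of right inverses.} For $i\ne j$, choose Lipschitz maps $\zeta_j\colon\Y_j\times[0,2]\to\ker\Lo_j$ and $\omega_{ij}\colon\Y_j\times[0,2]\to U_i$ with
\begin{align*}
 \zeta_j(\Ko_jx,t)&=z-s_j(\Lo_jz)&&(x\in\M,\ t\le1),&\zeta_j(\cdot,2)&=0,\\
 \omega_{ij}(\Ko_jx,t)&=\gamma_i(x,t)&&(x\in\M,\ t\le1),&\omega_{ij}(\cdot,t)&=0\quad(t\ge1).
\end{align*}
The prescribed values are Lipschitz by \ref{a2}, the boundedness of $\M$ and $\gamma_i(\cdot,1)=0$, so \ref{p2} applies. Let $S_j(y,t)\in\X$ have $Z$-component $s_j(a)+\zeta_j(y,t)$, $U_j$-component $u$, and $U_i$-components $\omega_{ij}(y,t)$. Then $\Ko_jS_j(y,t)=y$, and
\[
 S_j(\Ko_jx,0)=x,\qquad\Ko_iS_j(\Ko_jx,t)=\Gamma_i(x,t)\qquad(x\in\M,\ t\le1,\ i\ne j).
\]

\emph{Step 2: Heights on the data spaces.} Put $\psi_j(a,u)=\abs{s_j(a)}+\abs u$. Adding a constant to $\rho$, we may assume
\begin{equation}\label{eq:high}
 \psi_i(\Ko_iS_j(\Ko_jx,t))\le\rho(x)-2\qquad(x\in\M,\ t\in[0,2],\ i\ne j).
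\end{equation}
In particular, $\psi_i(\Ko_ix)\le\rho(x)$ on $\M$ for every $i$. Define
\[
 g_j(y)=\min_{x\in\M,\ t\in[0,1]}\bigl\{\rho(x)-t+\Lambda\abs{y-\Gamma_j(x,t)}\bigr\}.
\]
Then $g_j(\Gamma_j(x,t))\le\rho(x)-t$, and \ref{e2} gives $g_j(\Ko_jx)=\rho(x)$ on $\M$. By \ref{e1} there is $\Lambda'>0$ with $\Lambda'\abs{u_j}\ge\rho(x)$ on $\M$ for all $j$. Set
\[
 \phi_j(y)=\min\bigl\{\psi_j(y)+\Lambda'\abs u,\ \max\{\psi_j(y),g_j(y)\}\bigr\}.
\]
These functions satisfy
\begin{equation}\label{eq:phi}
 \phi_j\ge\psi_j,\qquad\phi_j(a,0)=\psi_j(a,0),\qquad\phi_j(\Ko_jx)=\rho(x)\quad(x\in\M).
\end{equation}
For $x\in\M$ and $i\ne j$ we have $\phi_i(\Ko_iS_j(\Ko_jx,t))\le\rho(x)-t$ on $[0,2]$. For $t\le1$ this follows from \eqref{eq:high} and the bound on $g_i$. For $t\ge1$ the $U_i$-component vanishes, and it follows from \eqref{eq:high} and \eqref{eq:phi}. By Lipschitz continuity there is $C_0$ such that, for all $y\in\Y_j$, $t\in[0,2]$ and $i\ne j$,
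\begin{equation}\label{eq:drop}
 \phi_i(\Ko_iS_j(y,t))\le\phi_j(y)-t+C_0\dist(y,\Ko_j\M).
\end{equation}

\emph{Step 3: The reconstruction maps.} Define
\[
 \Psi_j(y)=S_j(y,t_j(y)),\qquad t_j(y)=\min\{2,\,C_1\dist(y,\Ko_j\M)\},
\]
where $C_1\ge C_0+1$ is so large that $t_j(a,0)=2$ for all $a$ and $j$. This is possible by \ref{e1}. Each $\Psi_j$ is a right inverse of $\Ko_j$, and $e_j(x)\coloneqq\abs{x-\Psi_j(\Ko_jx)}$ vanishes on $\M$. We claim that there is $\kappa>0$ with
\begin{equation}\label{eq:lyap}
 \phi_j(\Ko_jx)-\phi_i(\Ko_ix)\ge\kappa\,e_i(x)\qquad\text{for all $i,j$ and all }x=\Psi_j(y).
\end{equation}
For $i=j$ both sides vanish, so let $i\ne j$. If $t_j(y)<2$, the left side is at least $\dist(y,\Ko_j\M)$ by \eqref{eq:drop}. This suffices, because $e_i\circ\Psi_j$ is Lipschitz and vanishes on $\Ko_j\M$. If $t_j(y)=2$, the only possibly nonzero components of $x$ are $z=s_j(a)$ and $u_j=u$. Then $\Ko_ix=(\Lo_iz,0)$ and $\Psi_i(\Ko_ix)=s_i(\Lo_iz)\in Z$. By \eqref{eq:phi} and Lemma~\ref{lem:haar}, the left side of \eqref{eq:lyap} is at least
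\[
 \abs z+\abs u-\abs{s_i(\Lo_iz)}\ge\kappa_0\abs{z-s_i(\Lo_iz)}+\abs u\ge\min\{\kappa_0,1\}\,e_i(x).
\]

\emph{Step 4: The functional.} Put
\[
 h_0(x)=\max_i\phi_i(\Ko_ix)+\min_ie_i(x).
\]
By \eqref{eq:lyap}, $h_0(\Psi_j(y))=\phi_j(y)$. Fix $x$ and $j$, and let $\Delta=h_0(x)-\phi_j(\Ko_jx)$. Choose $i$ with $e_i(x)$ minimal and put $\tilde x=\Psi_i(\Ko_ix)$. Then $\abs{x-\tilde x}=e_i(x)\le\Delta$. Apply \eqref{eq:lyap} at $\tilde x$ with the roles of $i$ and $j$ exchanged. As all functions involved are Lipschitz, there is a constant $C_2$ such that
\[
 \Delta\ge\phi_i(\Ko_ix)-\phi_j(\Ko_jx)\ge\kappa\,e_j(x)-C_2\abs{x-\tilde x}\ge\kappa\,e_j(x)-C_2\Delta .
\]
Thus $h_0(x)-h_0(\Psi_j(\Ko_jx))\ge\kappa\,e_j(x)/(1+C_2)$.

Finally, $\abs y$ is bounded by a multiple of $\psi_i(y)\le\phi_i(y)$, because $a=\Lo_is_i(a)$. Hence $\abs x\le e_i(x)+\abs{\Psi_i(\Ko_ix)}\le C_3(1+h_0(x))$, and a bound of this form survives undoing the translation. A large multiple of $1+h_0$ therefore satisfies \eqref{eq:sharp}.
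\end{proof}

We can now prove the main result. In the spirit of the modular training in \cite{anett}, the given autoencoder is kept and a task-specific network is added.

\begin{theorem}[Universal aNETT regularizers]\label{thm:main}
Let \ref{a1} hold, and let $\M$ be a nonempty polyhedron of dimension at most $d$ on which every $\Ko_j$ is injective. Suppose that $b_j\ge d+2$ for all $j$. Let $\reg$ be of the form \eqref{eq:anett}, with Lipschitz maps $\Eo,\Do$, a finite-dimensional latent space, and $\pen(\xi)=\sum_kw_k\abs{\xi_k}^q$, where $w_k>0$ and $q\in[1,2]$. Then there is a ReLU network $H\colon\X\to\R$ such that the following hold.
\begin{enumerate}[label=(\alph*),topsep=0.2em,itemsep=0em]
\item\label{t1} The aNETT regularizer $\reg^+=\reg+H^2$, which has encoder $(\Eo,H)$, decoder $(\xi,s)\mapsto\Do(\xi)$ and penalty $\pen(\xi)+s^2$, is universal for $\Ko_1,\dots,\Ko_J$ on $\M$. Its reconstruction maps $\Psi_j$ are Lipschitz.
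\item\label{t2} There is $C>0$ such that, for all $j$, $x\in\M$, $\alpha>0$ and $\norm{y^\delta-\Ko_jx}\le\delta\le1$, every minimizer $x_\alpha^\delta$ of $\norm{\Ko_j(\cdot)-y^\delta}^2+\alpha\reg^+$ satisfies $\norm{x_\alpha^\delta-x}\le C(\delta+\alpha)$.
\end{enumerate}
The same holds, with a Lipschitz function $H$, if $\M$ is a closed smooth $d$-dimensional submanifold satisfying \ref{a2} and $b_j\ge2d+2$ for all $j$.
\end{theorem}

\begin{proof}
Take $h$ and $\Psi_j$ from Propositions~\ref{prop:escape} and~\ref{prop:h}.

\ref{t1}: The assumptions on $\reg$ give $C_0$ with
\[
 \abs{\reg(x)-\reg(x')}\le C_0(1+\abs x+\abs{x'})\abs{x-x'}\qquad(x,x'\in\X).
\]
For $x'=\Psi_j(\Ko_jx)$, the inequalities \eqref{eq:sharp} yield
\[
 h(x)^2-h(x')^2\ge(1+\abs x+\abs{x'})\abs{x-x'} .
\]
With $H=\sqrt{C_0+1}\,h$ we obtain $\reg^+(x)\ge\reg^+(x')+\abs{x-x'}$. Hence $\Psi_j(y)$ is the unique $\reg^+$-minimizing solution of $\Ko_jx=y$. In the polyhedral case $H$ is PL and thus a ReLU network.

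\ref{t2}: By \ref{t1}, $x_\alpha^\delta=\Psi_j(\Ko_jx_\alpha^\delta)$. Let $r=\norm{\Ko_jx_\alpha^\delta-y^\delta}$. Comparison with $\Psi_j(y^\delta)$ gives
\[
 r^2\le\alpha\bigl(\reg^+(\Psi_j(y^\delta))-\reg^+(x_\alpha^\delta)\bigr).
\]
Both points therefore lie in a fixed bounded sublevel set of $\reg^+$, on which $\reg^+$ is Lipschitz. So $r^2\le C'\alpha r$, and $\norm{x_\alpha^\delta-x}\le\operatorname{Lip}(\Psi_j)(C'\alpha+\delta)$.
\end{proof}

\subsection{Obstructions to universality}

Alternating between the reconstruction maps of two patterns cannot increase $\reg$, so it cannot run through a nontrivial cycle. This is the reasoning behind the strong axiom of revealed preference \cite{houthakker}. We construct a signal set that forces such a cycle. For $b=1$ it is a relative of Tartar's four-point configuration for separately convex functions \cite{tartar}, but no convexity is assumed here.

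\begin{theorem}[Necessity of retraining]\label{thm:obstruction}
Let \ref{a1} hold with $J=2$ and $b_1=b_2=b\ge1$. Then there are a disjoint union $\M$ of three polyhedral $(b-1)$-spheres, on which $\Ko_1$ and $\Ko_2$ are injective, and $\varepsilon_0>0$ with the following property. Every $\reg\colon\X\to[0,\infty]$ that is well-posed for both patterns satisfies
\[
 \max_{j=1,2}\ \max_{x\in\M}\ \norm{\Psi_j(\Ko_jx)-x}\ge\varepsilon_0 .
\]
\end{theorem}

\begin{proof}
We have $\ker\Ko_1=Z_0\oplus U_2$ and $\ker\Ko_2=Z_0\oplus U_1$. Identify both $U_1$ and $U_2$ with $\R^b$, and let $O$ change the sign of the first coordinate. Define
\[
 \M=\bigl\{(w,2w),\ (2w,3Ow),\ (3w,w)\ :\ \abs w=1\bigr\}\subseteq U_1\oplus U_2 .
\]
The first pattern sees three concentric spheres of radii $1,2,3$, and the second sees them with radii $2,3,1$. So both are injective on $\M$. By equivalence of norms, it suffices to refute the assumption that $\abs{\Psi_j(\Ko_jx)-x}<1$ for all $x\in\M$ and $j=1,2$.

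For $u\in U_1$, let $f(u)$ be the $U_2$-component of $\Psi_1(\Ko_1u)$. For $v\in U_2$, let $g(v)$ be the $U_1$-component of $\Psi_2(\Ko_2v)$. These maps are continuous, and the form of the kernels gives
\begin{equation}\label{eq:fg}
 \Ko_2\Psi_1(\Ko_1u)=\Ko_2f(u),\qquad\Ko_1\Psi_2(\Ko_2v)=\Ko_1g(v).
\end{equation}
By our assumption, for $\abs w=1$,
\[
 \abs{f(w)-2w}<1,\qquad\abs{f(2w)-3Ow}<1,\qquad\abs{g(w)-3w}<1 .
\]
Let $B=\{\abs w<1\}$ and $B'=\{1<\abs w<2\}$. Linear homotopies give the Brouwer degrees $\deg(f,B,0)=\deg(g,B,0)=1$ and $\deg(f,2B,0)=-1$. By additivity, $\deg(f,B',0)=-2$.

For $s\in[0,1]$, consider on the closure of $B\times B\times B'\times B$ the map
\[
 F_s(u,v,u',v')=\bigl(f(u)-sv,\ g(v)-su',\ f(u')-sv',\ g(v')-su\bigr).
\]
It has no zero on the boundary, because $\abs f>1$ on $\partial B\cup\partial B'$ and $\abs g>2$ on $\partial B$. The product map $F_0$ has degree $-2$. Hence $F_1$ has a zero $(u,v,u',v')$, and $u\ne u'$ since $B\cap B'=\emptyset$. Put
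\[
 x_1=\Psi_1(\Ko_1u),\quad x_2=\Psi_2(\Ko_2v),\quad x_3=\Psi_1(\Ko_1u'),\quad x_4=\Psi_2(\Ko_2v').
\]
By \eqref{eq:fg},
\[
 x_2=\Psi_2(\Ko_2x_1),\quad x_3=\Psi_1(\Ko_1x_2),\quad x_4=\Psi_2(\Ko_2x_3),\quad x_1=\Psi_1(\Ko_1x_4).
\]
Therefore $\reg(x_1)\ge\reg(x_2)\ge\reg(x_3)\ge\reg(x_4)\ge\reg(x_1)$. All four values agree, so all four points agree by uniqueness of the minimizers. But $\Ko_1x_1=\Ko_1u\ne\Ko_1u'=\Ko_1x_3$, a contradiction.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $\Ko_1,\Ko_2$ satisfy \ref{a1} and have equal rank. Let $b=b_1=b_2$ and $d\ge0$. The following are equivalent.
\begin{enumerate}[label=(\alph*),topsep=0.2em,itemsep=0em]
\item Every polyhedron of dimension at most $d$ on which both patterns are injective admits a universal regularizer.
\item Every such polyhedron admits a universal aNETT regularizer with ReLU networks.
\item $b=0$ or $b\ge d+2$.
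\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:obstruction}. If $b=0$, the kernels agree and (b) follows from Example~\ref{ex:nested}, where $\chi$ can be taken PL. If $b\ge d+2$, apply Theorem~\ref{thm:main} to the regularizer of that example.
\end{proof}

We close with the case in which all patterns of a given rank are admitted. The result is a relative of the Bunt--Motzkin theorem, by which a closed subset of $\R^N$ with unique nearest points is convex, and of the classical link between single-valued demand and convex preferences.

\begin{theorem}[Well-posedness for all patterns]\label{thm:all}
Let $1\le m<N$, and let $\reg\colon\R^N\to[0,\infty)$ be continuous and coercive. Then $\reg$ is well-posed for all linear surjections $\Ko\colon\R^N\to\R^m$ if and only if it is strictly quasiconvex, that is, $\reg(x)<\max\{\reg(x'),\reg(x'')\}$ whenever $x$ lies strictly between two distinct points $x'$ and $x''$.
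\end{theorem}

\begin{proof}
Strict quasiconvexity gives uniqueness, and hence well-posedness. For the converse, note that any two points of a hyperplane lie in an affine subspace of codimension $m$ inside that hyperplane. So $\reg$ has a unique minimizer on each hyperplane. It also has a unique global minimizer, which we take to be $0$. By the argument after Condition~\ref{cond:a}, the minimizer depends continuously on the hyperplane.

For $q\ne0$, let $P(q)$ be the minimizer on $\{x:\langle x,q\rangle=\norm q^2\}$, and put $P(0)=0$. Since $\reg(P(q))\le\reg(q)$, the map $P$ is continuous at $0$ as well. As $\langle P(q)-x,q\rangle>0$ for $\norm q>\norm x$, Brouwer's theorem shows that $P$ is onto. Thus every $x\ne0$ is the minimizer on some hyperplane $H_x$.

Suppose that $x\ne0$ is a local minimizer of $\reg$. Among the hyperplanes through $x$, those with minimizer $x$ form a nonempty closed set. This set is also open: the minimizer on a nearby hyperplane is close to $x$, has value at least $\reg(x)$, and hence equals $x$. By connectedness the set contains a hyperplane through $0$, which is impossible. So $0$ is the only local minimizer. Every component of a set $\{\reg<s\}$ contains a local minimizer, so these sets are connected.

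Let $x\ne0$. The connected set $\{\reg<\reg(x)\}$ misses $H_x$, so it lies in one open half-space bounded by $H_x$. Any $x'\ne x$ with $\reg(x')\le\reg(x)$ belongs to the closure of this set and not to $H_x$, so it lies in the same open half-space. Hence $x$ is not between two such points. For $x=0$ the claim is clear.
\end{proof}

\section{Application to subsampled measurements}\label{sec:application}

\subsection{Sampling scenarios}

Suppose that the patterns select subsets $\Omega_1,\dots,\Omega_J$ from a pool of linearly independent real measurements, such as pixel values or coefficients in a real Fourier basis. Then $b_j=\#(\Omega_j\setminus\bigcup_{i\ne j}\Omega_i)$. Let $\M$ be a polyhedron of dimension at most $d$ that is determined by each pattern.

\begin{itemize}[itemsep=0.3em]
\item\textsc{Adding samples:} If all patterns contain $\Omega_1$, no retraining is needed, by Example~\ref{ex:nested}. That example does not use linear independence. It therefore covers the passage from $40$ to $160$ equidistant angles in \cite{anett}, provided that both grids start at the same angle.

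\item\textsc{Exchanging samples:} Suppose that $b\ge1$ samples are replaced by $b$ others. For $b\le d+1$, retraining can be unavoidable, however many samples the patterns share. For $b=1$ this happens already for a set of six signals. For $b\ge d+2$ it never happens.

\item\textsc{Independent patterns:} If the rows of all patterns are jointly linearly independent, then $b_j$ is the rank of $\Ko_j$. Almost every linear map to $\R^{2d+1}$ is injective on $\M$ \cite{embedology}, and $2d+1\ge d+2$ for $d\ge1$. So if $d\ge1$ and $J(2d+1)\le N$, almost every family of $J$ patterns with $2d+1$ rows admits a universal aNETT regularizer. Universality then costs no measurement beyond the usual count for identifiability.
\end{itemize}

\subsection{Discussion}

The signals in Theorem~\ref{thm:obstruction} agree on all shared measurements, which is a special position. The obstruction nevertheless affects nearby sets. Suppose that every point of $\M$ is within Euclidean distance $\varepsilon$ of a set $\M'$, that $\reg$ is universal on $\M'$, and that the maps $\Psi_j\circ\Ko_j$ are $L$-Lipschitz. Then the error on $\M$ is at most $(1+L)\varepsilon$, so $L\ge\varepsilon_0/\varepsilon-1$. A small perturbation of the signals can thus remove the obstruction only at the price of strong noise amplification.

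Theorem~\ref{thm:main} is an existence result for a family of patterns known in advance. It gives no bound on the size of $H$ or on the Lipschitz constants, and it does not say that training finds $H$. The added channel, rather than the original autoencoder, determines the minimizing solutions, and the global minimum of $\reg^+$ need not lie on $\M$. Uniqueness is proved for the $\reg^+$-minimizing solutions. For fixed $\alpha>0$ we bound the error of all global minimizers, but we exclude neither several global minimizers nor additional local ones.

\section{Conclusion}\label{sec:conclusion}

For polyhedral signal sets of dimension at most $d$, one aNETT regularizer can replace separately trained ones as soon as every pattern has $d+2$ private measurements. For two patterns of equal rank and different kernels, this condition is also necessary if all such sets are to be covered, and the obstruction applies to every regularizer. Two cases remain open. The first is that of two non-nested patterns of different rank, one of which has fewer than $d+2$ private measurements. The second is that of smooth manifolds with between $d+2$ and $2d+1$ private measurements.

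\end{document}
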